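\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Note on solving transferable-utility matching models by logit steps: uniform rates when substitution is bounded above and below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fixed-point iteration for one-to-one matching models with linear transferable utility, full-support shocks and smooth choice probabilities. Each step evaluates the choice probabilities once and solves one logit matching model. The iteration converges when own-elasticities are bounded from above. In that case, it reduces the welfare gap by a factor that is below one uniformly over payoffs, populations and initial wages if and only if the elasticities of groups of alternatives are also bounded from below. For the generalized nested logit model the factor is at most one minus the smallest nesting parameter. A variant solves nondegenerate probit models, whose elasticities are unbounded, to any given accuracy in a number of steps that does not depend on payoffs or populations.
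\end{abstract}

\section{Introduction}
This note asks how often the choice probabilities must be evaluated to solve a one-to-one matching model with linear transferable utility. \citet{andersen} adjusts each wage in proportion to the log-ratio of demand to supply. He shows that, when own-elasticities are bounded, the Jacobian of this mapping has infinity norm below one at every point. This gives convergence, but no uniform rate. For every distribution that we consider under his elasticity bound, the iteration becomes arbitrarily slow in markets where few agents are unmatched. The bound also excludes the probit model.

We add one correction per type to Andersen's update. The corrections solve a logit model of the kind introduced by \citet{choo}, and require no further evaluation of the choice probabilities. For full-support shocks with continuously differentiable choice probabilities, we obtain three results.

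First, under Andersen's elasticity bound the corrected iteration converges from any initial wages. If group elasticities are also bounded from below, every step multiplies the welfare gap by at most $1-\theta$, where $\theta>0$ depends only on the distribution of the shocks. We find $\theta$ explicitly for generalized nested logit models, with or without normal random coefficients, and it does not depend on the number of types. Second, the lower bound on elasticities is necessary for this iteration to have a uniform factor, and we determine its worst-case local rate exactly. Third, for probit models with well-conditioned covariance matrices and at most $N$ alternatives per agent, a variant finds the equilibrium choice probabilities to accuracy $\delta$ in $O(\log^{3/2}(N/\delta))$ steps, whatever the payoffs and populations. All these bounds count evaluations and logit models solved, not arithmetic operations.

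\citet{galichon} prove existence and uniqueness for general distributions, and compute the equilibrium by convex minimization or iterative projection. \citet{gkw} give a convergent algorithm that also allows nonlinear transfers. For matrix scaling, a close relative of the logit model, the global bound of \citet{he} depends on a spectral gap of the solution and on the distance to it. In one-sided demand inversion our correction becomes the outside-share term that \citet{fukasawa} adds to the mapping of \citet{blp}. Related rates for entropic transport with a log-concave marginal are in \citet{chizat}. We know of no earlier iteration for two-sided markets that uses only the choice probabilities and has a rate, beyond the logit case, that is uniform over payoffs and populations.

Several tools are borrowed. Writing a logit matching model in terms of baseline shares is a device from counterfactual analysis \citep{ccgw}. Our conditions amount to relative smoothness and relative strong convexity \citep{bbt,lfn,maddison} of the generalized entropy of \citet{galichon}. Given these conditions, mirror descent on the matching would have a similar rate, but it would have to invert the choice probabilities at every step. Our comparison of an upper and a lower model by rescaling parallels the analysis of Newton's method by \citet{ksj}.

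Section \ref{sec_model} sets up the model and Section \ref{sec_results} states the main theorems. Section \ref{sec_discussion} interprets them and treats the generalized nested logit, random coefficients and probit cases. Section \ref{sec_conclude} sums up. The derivation and the proofs are in the appendices.

\section{Model}\label{sec_model}
There are finitely many types of workers, $x\in\X$, and of firms, $y\in\Y$. We write $t$ for a type on either side. Type $t$ has mass $n_t>0$, with $\sum_t n_t=1$. Workers choose from $\Y\cup\{0\}$ and firms from $\X\cup\{0\}$, where $0$ means staying unmatched. Let $N=1+\max\{|\X|,|\Y|\}$.

At wages $W=(w_{xy})$, type $t$ has the vector of deterministic payoffs $v_t(W)=\beta_t+\chi_tW$, where $\beta_{t0}=0$ and
\[
(\chi_xW)_y=w_{xy},\qquad (\chi_yW)_x=-w_{xy},\qquad (\chi_tW)_0=0 .
\]
An agent of type $t$ with deterministic payoffs $v$ draws a vector of shocks $\varepsilon_t$, which includes any scale parameter, and maximizes $v_j+\varepsilon_{tj}$. Let $p_t(v)$ be the vector of choice probabilities.

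\begin{assumption}[Regularity]\label{a1}
Each $\varepsilon_t$ is absolutely continuous with full support, and each $p_t$ is continuously differentiable.
\end{assumption}

Supply and demand, including the unmatched, are $S_{xj}(W)=n_xp_{xj}(v_x(W))$ and $D_{iy}(W)=n_yp_{yi}(v_y(W))$. Equilibrium wages $W^*$ satisfy
\[
S_{xy}(W^*)=D_{xy}(W^*)\quad\forall\,(x,y)\in\X\times\Y .
\]
We call the pair $(\beta,n)$ a \emph{market}. Define
\[
G_t(v)=\E\Big[\max_j(v_j+\varepsilon_{tj})-\max_j\varepsilon_{tj}\Big],\qquad
\Psi(W)=\sum_tn_tG_t(v_t(W)).
\]
The function $G_t$ is convex with gradient $p_t$, so $\partial\Psi/\partial w_{xy}=S_{xy}-D_{xy}$. The equilibrium is the unique minimizer of $\Psi$ (Appendix \ref{app_derivation}). We measure progress by the \emph{welfare gap} and by the error in the choice probabilities,
\[
\Gamma(W)=\Psi(W)-\Psi(W^*),\qquad
\err(W)=\sum_tn_t\big\|p_t(v_t(W))-p_t(v_t(W^*))\big\|_1 .
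\]

\section{Results}\label{sec_results}
Given constants $s_t>0$, define the mapping $T$ by
\begin{equation}\label{eq_T}
T(W)_{xy}=w_{xy}+\frac{s_xs_y}{s_x+s_y}\log\left[\frac{a_yD_{xy}(W)}{a_xS_{xy}(W)}\right].
\end{equation}
The corrections $a_t>0$ solve the $|\X|+|\Y|$ equations
\begin{equation}\label{eq_a}
a_xS_{x0}+\sum_yM_{xy}=n_x,\qquad a_yD_{0y}+\sum_xM_{xy}=n_y,
\end{equation}
where $M_{xy}=(a_xS_{xy})^{s_x/(s_x+s_y)}(a_yD_{xy})^{s_y/(s_x+s_y)}$ and $S,D$ are evaluated at $W$. Appendix \ref{app_derivation} shows that \eqref{eq_a} has a unique solution. It also shows that $T(W)$ is the equilibrium of the logit model with scales $s_t$ that has the true choice probabilities at $W$. Setting every $a_t$ to one gives a mapping of Andersen's form,
\begin{equation}\label{eq_F}
F(W)_{xy}=w_{xy}+\eta_{xy}\log\big[D_{xy}(W)/S_{xy}(W)\big],\qquad\eta_{xy}>0 .
\end{equation}

We use two bounds on substitution. The first is Andersen's Assumption 2, with one constant per type.

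\begin{assumption}[Own-elasticities are bounded from above]\label{a2}
For each $t$ there is $c_t>0$ such that $c_t\,\partial p_{tj}(v)/\partial v_j\le p_{tj}(v)$ for all $v$ and all alternatives $j$, including $j=0$.
\end{assumption}

For a set $A$ of alternatives, let $p_{tA}=\sum_{j\in A}p_{tj}$ and let $1_A$ be its indicator vector.

\begin{assumption}[Group elasticities are bounded from below]\label{a3}
For each $t$ there is $\kappa_t>0$ such that, for all $v$ and all nonempty proper subsets $A$ of the alternatives,
\[
\frac{d}{dr}\log\frac{p_{tA}(v+r1_A)}{1-p_{tA}(v+r1_A)}\bigg|_{r=0}\ge\kappa_t .
\]
\end{assumption}

Let $H_t(v)=\nabla p_t(v)$ and $\Var_p(d)=\sum_jp_j(d_j-p\cdot d)^2$. We call $s>0$ a \emph{lower scale} of type $t$ if
\begin{equation}\label{eq_scale}
s\,d^\top H_t(v)d\le\Var_{p_t(v)}(d)\quad\forall\,v,d,
\end{equation}
and an \emph{upper scale} if the reverse inequality holds for all $v,d$. In a logit model with scale $\sigma$, equality holds at $s=\sigma$. Write
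\[
\Lambda_s(p,d)=s\log\sum_jp_je^{d_j/s}.
\]

\begin{lem}\label{lem_scales}
Under Assumption \ref{a1}, the following hold for each type $t$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a2}, $c_t/2$ is a lower scale. Conversely, a lower scale $s$ gives Assumption \ref{a2} with $c_t=s$.
\item[(b)] If $s$ is a lower scale and Assumption \ref{a3} holds, then $8/(\kappa_t^2s)$ is an upper scale. Conversely, an upper scale $\bar s$ gives Assumption \ref{a3} with $\kappa_t=1/\bar s$.
\item[(c)] The number $s$ is a lower scale if and only if $G_t(v+d)-G_t(v)\le\Lambda_s(p_t(v),d)$ for all $v,d$. It is an upper scale if and only if the reverse inequality holds for all $v,d$.
\end{enumerate}
\end{lem}

Shocks with finite means can be centered by moving the means into $\beta$. For centered shocks, the \emph{logit start} is the equilibrium wage vector of the logit model with the same market $(\beta,n)$ and scales $s_t$. Let $s_{\min}=\min_ts_t$.

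\begin{thm}\label{thm_main}
Let Assumptions \ref{a1} and \ref{a2} hold, let the $s_t$ be lower scales, and let $W^{k+1}=T(W^k)$. The following hold in every market.
\begin{enumerate}
\item[(a)] From any $W^0$ we have $W^k\to W^*$, and
\[
\sum_{k\ge0}\Big(\sum_{x,y}\big|S_{xy}(W^k)-D_{xy}(W^k)\big|\Big)^2\le\frac{2\Gamma(W^0)}{s_{\min}} .
\]
If the shocks have mean zero and $W^0$ is the logit start, then $\Gamma(W^0)\le\max_t\E\max_j\varepsilon_{tj}$.
\item[(b)] Suppose that Assumption \ref{a3} also holds. Let $\bar s_t$ be upper scales and $\theta=\min_ts_t/\bar s_t$. Then
\begin{equation}\label{eq_rate}
\Gamma(T(W))\le(1-\theta)\,\Gamma(W)\quad\forall\,W .
\end{equation}
If the shocks have mean zero and $W^0$ is the logit start, then
\begin{equation}\label{eq_count}
\err(W^k)^2\le\frac{2\max_t\bar s_t}{s_{\min}}\,(1-\theta)^k\log N .
\end{equation}
\end{enumerate}
\end{thm}

The next theorem shows that Assumption \ref{a3} is needed for \eqref{eq_rate}, and that the uncorrected mapping has no uniform rate. Let $\rho$ denote the spectral radius.

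\begin{thm}\label{thm_sharp}
Fix $\X$, $\Y$, distributions satisfying Assumptions \ref{a1} and \ref{a2}, and lower scales $s_t$. Put
\[
\theta^*=\min_t\ \inf_{v,\ d\text{ not constant}}\ \frac{s_t\,d^\top H_t(v)d}{\Var_{p_t(v)}(d)} .
\]
\begin{enumerate}
\item[(a)] We have $\theta^*>0$ if and only if Assumption \ref{a3} holds. In either case,
\[
\sup_{\beta,n}\rho(\nabla T(W^*))=1-\theta^*,\qquad
(1-\theta^*)^2\le\sup_{\beta,n,\,W\ne W^*}\frac{\Gamma(T(W))}{\Gamma(W)}\le1-\theta^* .
\]
\item[(b)] For any fixed step lengths in \eqref{eq_F}, $\sup_{\beta,n}\rho(\nabla F(W^*))\ge1$.
\end{enumerate}
\end{thm}

\section{Discussion}\label{sec_discussion}
When almost everyone is matched, a common change in all wages barely affects supply or demand. The mapping $F$ then corrects an error in the wage level very slowly.\footnote{Even in a fixed market, $F$ need not have a Lipschitz constant below one on the whole space. Take the $2\times2$ logit model with unit scales, $\beta=0$, $\eta_{xy}=1/2$ and $w_{11}=w_{22}=-w_{12}=-w_{21}\to\infty$. The Jacobian is nonnegative and all its row sums tend to one. Andersen's Theorem 1 should therefore be read as a statement on bounded sets, which is enough for his convergence conclusion.} The fitted logit model responds just as weakly in that direction, so $T$ takes a correspondingly long step. Theorem \ref{thm_main}(b) says that this works in all directions, and far from the equilibrium.

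Under the assumptions of Theorem \ref{thm_main}(b), the gap also controls each wage. Appendix \ref{app_main} shows that
\begin{equation}\label{eq_wage}
\min\big\{(w_{xy}-w^*_{xy})^2,\,4\bar s_x^2\big\}\le\frac{16\,\bar s_x\,\Gamma(W)}{\min\{S_{xy}(W^*),S_{x0}(W^*)\}} .
\end{equation}
Wage errors are thus $O((1-\theta)^{k/2})$. The rate is again uniform, but the constant depends on the market. We do not claim that $T$ contracts the infinity norm.

A step of $T$ costs one evaluation of the choice probabilities and one solution of \eqref{eq_a}. That system is explicit, and has $|\X|+|\Y|$ unknowns in place of $|\X||\Y|$. The cost of solving it may depend on the market, and nothing is gained if the model is logit to begin with. The theorem reduces the other models to a short sequence of logit models, which is most useful when choice probabilities require numerical integration. These logit models need not be solved exactly; see \eqref{eq_inexact}.

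Assumption \ref{a3} forces differences of shocks to have exponentially decaying tails, so it fails for independent Student shocks. Given Assumption \ref{a1}, it holds for every log-concave distribution. Such a distribution $P$ has a constant $h>0$ for which the boundary measure of any Borel set $B$ is at least $h\min\{P(B),1-P(B)\}$ \citep{bobkov}. Raising the payoffs in $A$ by $r$ enlarges the set of shocks that lead to a choice in $A$ to at least its open $r/\sqrt2$-neighborhood. Hence we may take $\kappa_t=h/\sqrt2$.

\subsection{The generalized nested logit case}
Let a type have scale $\sigma$ and nesting parameters $\lambda_m\in[\lambda,1]$, with $\lambda>0$. The nests may overlap, and the outside option has its own nest. Let $Q_m$ be the probability of nest $m$ at $v$, and let $p_{\cdot|m}$ be the conditional choice probabilities. The log-sum formula gives
\[
G(v+d)-G(v)=\Lambda_\sigma\Big(Q,\big(\Lambda_{\lambda_m\sigma}(p_{\cdot|m},d)\big)_m\Big).
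\]
The function $\Lambda_s(p,d)$ is increasing in $d$ and, by the power mean inequality, nonincreasing in $s$. If all scales on the right are replaced by one number $s$, the expression collapses to $\Lambda_s(p(v),d)$. It therefore lies between $\Lambda_\sigma(p(v),d)$ and $\Lambda_{\lambda\sigma}(p(v),d)$. By Lemma \ref{lem_scales}(c), $\lambda\sigma$ is a lower scale and $\sigma$ is an upper scale.

If all types are of this form and $\lambda$ is the smallest nesting parameter, then $s_t=\lambda\sigma_t$ gives
\[
\Gamma(T(W))\le(1-\lambda)\,\Gamma(W).
\]
This covers the three examples in \citet{andersen}. For instance, take a common $\sigma$, $\lambda=1/2$ and $N\le1000$. By \eqref{eq_count}, 45 steps from the logit start give $\err\le10^{-6}$ in every market.

More generally, $\sigma$ is an upper scale for any generalized extreme value model with a twice continuously differentiable generating function $g$ \citep{mcfadden}. With $u_j=e^{v_j/\sigma}$,
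\[
\sigma H=\diag(p)-pp^\top+\big(u_iu_jg_{ij}(u)/g(u)\big)_{ij}.
\]
The last matrix has nonpositive off-diagonal entries and, by homogeneity, zero row sums. It is therefore positive semidefinite. Under Assumptions \ref{a1} and \ref{a2} we may thus take $\theta=\min_tc_t/(2\sigma_t)$.

\subsection{The random coefficients case}
\begin{prop}\label{prop_normal}
Let $\xi$ be a centered normal vector with $\Var(\xi_i-\xi_j)\le\tau^2$ for all $i,j$, where $\tau>0$.
\begin{enumerate}
\item[(a)] If $\xi$ has a nonsingular covariance matrix, then $\sqrt e\,\tau$ is an upper scale for $\xi$.
\item[(b)] Let $\zeta$ be independent of $\xi$, satisfy Assumption \ref{a1}, and have lower scale $s$ and upper scale $\bar s$. Then $\zeta+\xi$ satisfies Assumption \ref{a1}, and has lower scale $s$ and upper scale $\bar s+\sqrt e\,\tau$. Here the covariance matrix of $\xi$ may be singular.
\end{enumerate}
\end{prop}

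Suppose that such a normal term is added to the generalized nested logit shocks of each type. Then \eqref{eq_rate} holds with $s_t=\lambda\sigma_t$ and
\[
\theta=\min_t\frac{\lambda\sigma_t}{\sigma_t+\sqrt e\,\tau_t}.
\]
Given the $\tau_t$, neither the number of types nor the number of random coefficients enters.

\subsection{The probit case}
Probit probabilities decay faster than exponentially, so Assumption \ref{a2} fails. We restore it by mixing in a small share of logit agents. Let $\ell_s(v)=s\log\sum_je^{v_j/s}$.

\begin{thm}\label{thm_probit}
Let each $\varepsilon_t$ be centered normal, with covariance matrix at least $\sigma^2I$ for some $\sigma>0$, and with $\Var(\varepsilon_{ti}-\varepsilon_{tj})\le\tau^2$ for all $i,j$. For $\delta\in(0,1)$ put
\[
R=\frac{N\tau}{\sigma\delta},\qquad\omega=(10R)^{-4},\qquad\bar s=\sqrt e\,\tau,\qquad s=\frac{\sigma}{6+2\sqrt{2\log(N/\omega)}} .
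\]
Iterate \eqref{eq_T} from the logit start, with $s_t=s$ and with $p_t$ replaced by $(1-\omega)p_t+\omega\nabla\ell_{\bar s}$. Then, in every market, the error in the original probit model satisfies $\err(W^k)\le\delta$ once
\[
k\ge\frac{\bar s}{s}\log\frac1\omega .
\]
This threshold is $O\big((\tau/\sigma)\log^{3/2}R\big)$, with an absolute constant.
\end{thm}

\section{Conclusion}\label{sec_conclude}
Correcting the log-ratio update with a fitted logit model makes its rate uniform over markets when substitution is bounded from above and below. Given the upper bound, the lower bound is also necessary. This is useful in nested fixed-point estimation: for a given distribution of shocks, one number of iterations guarantees a given accuracy in the choice probabilities at every trial value of the payoff parameters. Our proofs rely on the convex function $\Psi$, and we leave nonlinear transfers open.

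\appendix
\section{Derivation of the corrected fixed-point equations}\label{app_derivation}
By dominated convergence, $G_t(v+rd)/r\to\max_jd_j$ as $r\to\infty$. Hence
\[
\Psi(rZ)/r\to\sum_tn_t\max_j(\chi_tZ)_j,
\]
which is positive for $Z\ne0$. The convex function $\Psi$ therefore has compact sublevel sets.

Suppose $w_{xy}<w'_{xy}$. By full support, a positive mass of workers of type $x$ strictly prefer $0$ at $W$ and strictly prefer $y$ at $W'$. Their maximal payoff is not affine between $W$ and $W'$. Thus $\Psi$ is strictly convex, and its unique minimizer is the unique equilibrium.

Now fix $W$, write $p_t=p_t(v_t(W))$, and define
\[
L_W(Z)=\sum_tn_t\Lambda_{s_t}(p_t,\chi_tZ),\qquad K(W)=-\min_ZL_W(Z)\ge0 .
\]
Up to a constant, $L_W$ is the function $\Psi$ of a logit model. It has a unique minimizer and a positive definite Hessian. Its choice probabilities are
\[
q_{tj}=a_tp_{tj}e^{(\chi_tZ)_j/s_t},
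\]
where $a_t$ normalizes $q_t$. The first-order condition is
\[
a_xS_{xy}e^{z_{xy}/s_x}=a_yD_{xy}e^{-z_{xy}/s_y}.
\]
Solving for $z_{xy}$ gives the increment in \eqref{eq_T}, and both sides then equal $M_{xy}$. The normalizations are \eqref{eq_a}. Conversely, a positive solution of \eqref{eq_a} gives a $Z$ that satisfies the first-order condition, and this $Z$ determines the $a_t$. Hence \eqref{eq_a} has a unique solution and $T(W)=W+\arg\min L_W$.

\section{Proof of Lemma \ref{lem_scales}}
We drop the index $t$. The matrix $H=\nabla^2G$ is symmetric, with nonpositive off-diagonal entries and zero row sums.

(a) Subtract a constant from $d$ so that $p\cdot d=0$. Then
\[
d^\top Hd=\sum_{i<j}(-H_{ij})(d_i-d_j)^2\le2\sum_jH_{jj}d_j^2\le\frac2c\Var_p(d).
\]
For the converse, put $d=1_{\{j\}}$ in \eqref{eq_scale}.

(b) Assumption \ref{a3} says that $1_A^\top H1_A\ge\kappa\,p_A(1-p_A)$. This gives the converse at once. For the first claim, $I-s\diag(p)^{-1}H$ is a stochastic matrix by (a). It is reversible with respect to $p$, and its Dirichlet form is $s\,d^\top Hd$. Its conductance is
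\[
\phi=\min_{0<p_A\le1/2}s\,1_A^\top H1_A/p_A\ge s\kappa/2 .
\]
Cheeger's inequality for reversible chains \citep{sinclair} states that the Dirichlet form is at least $(\phi^2/2)\Var_p(d)$. Thus $\Var_p(d)\le8\,d^\top Hd/(\kappa^2s)$.

(c) Each inequality for $G$ implies the corresponding scale property, by a second-order expansion at $d=0$. For the other direction we use a flow argument in the style of \citet{otto}.

Fix a positive probability vector $q$. Let
\[
U(v)=G(v)-q\cdot v,\qquad V(v)=\KL(q\,|\,p(v))=\sum_jq_j\log\frac{q_j}{p_j(v)} .
\]
Both functions are unchanged when a constant is added to $v$, so we restrict them to $v_0=0$. There $U$ has compact sublevel sets, because $\max_jd_j>q\cdot d$ for nonconstant $d$. Its minimizers are the solutions of $p(v)=q$. In particular, every positive $q$ is attained by $p$.

Let $f_j(v)=q_j/p_j(v)$ and follow the flow $\dot v_j=f_j(v)-f_0(v)$. Along it,
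\[
\dot U=(p-q)\cdot f=-\Var_p(f),\qquad\dot V=-f^\top Hf .
\]
The trajectory stays in a compact set, so it exists for all time, and $\Var_p(f)$ is integrable along it. It therefore has a limit point at which $\Var_p(f)=0$, that is, $p=q$. At that point $U=\min U$ and $V=0$. At the initial point we thus have $U-\min U=\int_0^\infty\Var_p(f)$ and $V=\int_0^\infty f^\top Hf$. Consequently,
\begin{equation}\label{eq_KL}
U(v)-\min U\ge s\KL(q\,|\,p(v))
\end{equation}
for a lower scale $s$, and the reverse inequality holds for an upper scale.

Recall that $\Lambda_s(p,d)=\max_q\{q\cdot d-s\KL(q|p)\}$, with maximizer $q_j\propto p_je^{d_j/s}$. For a lower scale take $q=p(v+d)$, so that $v+d$ minimizes $U$. Then
\[
G(v+d)-G(v)=q\cdot d-(U(v)-\min U)\le\Lambda_s(p(v),d).
\]
For an upper scale take $q_j\propto p_j(v)e^{d_j/s}$. Then
\[
G(v+d)-G(v)\ge q\cdot d-(U(v)-\min U)\ge\Lambda_s(p(v),d).
\]
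This completes the proof. \qed

\section{Proof of Theorem \ref{thm_main}}\label{app_main}
\paragraph{Convergence.} Lemma \ref{lem_scales}(c) gives $\Psi(W+Z)\le\Psi(W)+L_W(Z)$. Hence
\begin{equation}\label{eq_descent}
\Gamma(T(W))\le\Gamma(W)-K(W).
\end{equation}
At the minimizer $Z$ of $L_W$, the probabilities $q_t$ of Appendix \ref{app_derivation} clear the market, so $\sum_tn_tq_t\cdot\chi_tZ=0$. By Pinsker's and Jensen's inequalities,
\begin{align*}
K(W)=\sum_tn_ts_t\KL(q_t|p_t)&\ge\frac{s_{\min}}2\Big(\sum_tn_t\|q_t-p_t\|_1\Big)^2\\
&\ge\frac{s_{\min}}2\Big(\sum_{x,y}|S_{xy}-D_{xy}|\Big)^2 .
\end{align*}
Summing \eqref{eq_descent} over the iterates gives the bound on excess demand in (a). The iterates stay in a compact sublevel set and $\nabla\Psi(W^k)\to0$, so $W^k\to W^*$.

\paragraph{The rate.} Since $s_t/\theta\ge\bar s_t$, the number $s_t/\theta$ is an upper scale. Moreover, $\Lambda_{s/\theta}(p,d)=\Lambda_s(p,\theta d)/\theta$. Lemma \ref{lem_scales}(c) now gives, for every $Z$,
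\begin{equation}\label{eq_lower}
\Psi(W+Z)\ge\Psi(W)+L_W(\theta Z)/\theta\ge\Psi(W)-K(W)/\theta .
\end{equation}
Thus $K(W)\ge\theta\Gamma(W)$, and \eqref{eq_rate} follows from \eqref{eq_descent}. The same argument covers inexact steps. For $\gamma\in(0,1]$ and $\epsilon\ge0$,
\begin{equation}\label{eq_inexact}
L_W(Z)\le-\gamma K(W)+\epsilon\quad\Longrightarrow\quad\Gamma(W+Z)\le(1-\gamma\theta)\Gamma(W)+\epsilon .
\end{equation}

\paragraph{The logit start.} Let the shocks have mean zero. Put $m_t=\E\max_j\varepsilon_{tj}$ and $\bar G_t=G_t+m_t$. As $r\to\infty$,
\[
\bar G_t(v+r1_{\{j\}})-r\to v_j,\qquad\Lambda_s(p,r1_{\{j\}})-r\to s\log p_j .
\]
By Lemma \ref{lem_scales}(c), $e^{(v_j-\bar G_t(v))/s}$ is at most $p_{tj}(v)$ for a lower scale $s$, and at least $p_{tj}(v)$ for an upper scale. Summing over $j$ gives
\begin{equation}\label{eq_lse}
\ell_s\le\bar G_t\ \text{ for a lower scale }s,\qquad\bar G_t\le\ell_{\bar s}\ \text{ for an upper scale }\bar s .
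\end{equation}
Also $\bar G_t(v)\le\max_jv_j+m_t$, so $0\le\bar G_t-\ell_{s_t}\le m_t$. The logit start minimizes $\sum_tn_t\ell_{s_t}(v_t(W))$. Hence $\Gamma(W^0)\le\sum_tn_tm_t$, which completes (a). Under Assumption \ref{a3}, \eqref{eq_lse} gives $m_t=\bar G_t(0)\le\bar s_t\log N$.

\paragraph{The errors.} Write $v_t^*=v_t(W^*)$, $p_t^*=p_t(v_t^*)$ and $d_t=\chi_t(W-W^*)$. Market clearing gives $\sum_tn_tp_t^*\cdot d_t=0$, so
\begin{equation}\label{eq_bregman}
\Gamma(W)=\sum_tn_t\big[G_t(v_t^*+d_t)-G_t(v_t^*)-p_t^*\cdot d_t\big].
\end{equation}
By \eqref{eq_KL} with $q=p_t^*$, each bracket is at least $s_t\KL(p_t^*\,|\,p_t(v_t(W)))$. Pinsker's and Jensen's inequalities give, without Assumption \ref{a3},
\begin{equation}\label{eq_err}
\err(W)^2\le2\Gamma(W)/s_{\min}.
\end{equation}
Together with \eqref{eq_rate} and the bound on $\Gamma(W^0)$, this proves \eqref{eq_count}.

It remains to prove \eqref{eq_wage}. Put $z_j=(d_{xj}-p_x^*\cdot d_x)/\bar s_x$. By Lemma \ref{lem_scales}(c), the bracket of type $x$ in \eqref{eq_bregman} is at least
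\[
\bar s_x\log\Big(1+\sum_jp^*_{xj}(e^{z_j}-1-z_j)\Big).
\]
One of $|z_0|$ and $|z_y|$ is at least $|w_{xy}-w_{xy}^*|/(2\bar s_x)$. Keep only that term, and use $e^z-1-z\ge\min\{z^2,1\}/3$ and $\log(1+u)\ge3u/4$ for $0\le u\le1/3$. This gives \eqref{eq_wage}. \qed

\section{Proof of Theorem \ref{thm_sharp}}
(a) We have $\theta^*>0$ exactly when every type has an upper scale. By Lemma \ref{lem_scales}(b), this is Assumption \ref{a3}. In that case $s_t/\theta^*$ is an upper scale, so \eqref{eq_rate} gives the upper bound on the ratio of gaps. If $\theta^*=0$, that bound follows from \eqref{eq_descent}.

In a given market let $B=\nabla^2\Psi(W^*)$ and $\hat B=\nabla^2L_{W^*}(0)$. Then
\[
Z^\top BZ=\sum_tn_t(\chi_tZ)^\top H_t(v_t^*)\chi_tZ,\qquad Z^\top\hat BZ=\sum_t\frac{n_t}{s_t}\Var_{p_t^*}(\chi_tZ),
\]
so $\theta^*\hat B\preceq B\preceq\hat B$. Apply the implicit function theorem to $\nabla L_W(Z)=0$, noting that $\nabla L_W(0)=\nabla\Psi(W)$. It shows that $T$ is continuously differentiable, with $\nabla T(W^*)=I-\hat B^{-1}B$. Hence $\rho(\nabla T(W^*))=1-\nu$, where
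\[
\nu=\min_{Z\ne0}\frac{Z^\top BZ}{Z^\top\hat BZ}\in[\theta^*,1].
\]

We show that the infimum of $\nu$ over markets is $\theta^*$. Any positive array of matched and unmatched masses is, after normalization, the equilibrium of a market with $W^*=0$. Indeed, let $n$ be its margins and choose $\beta_t$ so that $p_t(\beta_t)$ gives the required shares. This is possible by the proof of Lemma \ref{lem_scales}(c).

Fix a worker type $x$, a vector $v$ and a nonconstant $d$, with $v_0=d_0=0$. Firms are treated symmetrically. Give the cells of type $x$ the masses $p_x(v)$, with $\beta_x=v$, and give every other cell mass $\epsilon$. Let $Z$ have row $x$ equal to $(d_y)_y$ and all other rows zero. The other worker types contribute nothing to either quadratic form. Each firm chooses $x$ with probability $1-O(\epsilon)$, so it contributes $O(\epsilon)$ to $Z^\top\hat BZ$, and hence to $Z^\top BZ$. As $\epsilon\to0$, the quotient tends to $s_xd^\top H_x(v)d/\Var_{p_x(v)}(d)$. Thus $\inf\nu=\theta^*$.

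Finally, let $\alpha$ be the supremum of the ratio of gaps. We may assume $\alpha<1$. Fix a market. On the compact set $\{\Gamma\le1\}$, the Hessian of $L_W$ is uniformly positive definite between $0$ and $T(W)-W$. Therefore $\|T(W)-W\|^2\le CK(W)\le C\Gamma(W)$ there, for some $C$. Summing along the iterates gives
\[
\|W-W^*\|\le\sqrt{C\Gamma(W)}/(1-\sqrt\alpha),
\]
so $B$ is positive definite. Choose $Z\ne0$ with $BZ=\nu\hat BZ$. Then $T(W^*+rZ)=W^*+(1-\nu)rZ+o(r)$, and the ratio of gaps at $W^*+rZ$ tends to $(1-\nu)^2$ as $r\to0$. Taking the supremum over markets gives $\alpha\ge(1-\theta^*)^2$.

(b) With $\mu_{xy}=S_{xy}(W^*)$, we have $\nabla F(W^*)=I-\diag(\eta_{xy}/\mu_{xy})B$. Before normalization, give each matched cell mass one and each unmatched cell mass $\epsilon$. Let every entry of $Z$ be one. Then $Z^\top BZ\le Z^\top\hat BZ=O(\epsilon)$, while $\sum_{x,y}\mu_{xy}/\eta_{xy}$ stays bounded away from zero. So $\nabla F(W^*)$ has an eigenvalue of at least $1-O(\epsilon)$. \qed

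\section{Proof of Proposition \ref{prop_normal}}
Deriving variance bounds for transport functionals from log-concavity is an idea of \citet{delalande}, also used by \citet{chizat}. We combine it with a Moreau envelope to obtain a constant that is free of the dimension.

Subtracting $\xi_0$ from all shocks changes neither choices nor differences of $G$. We may thus write $\xi_j=b_j\cdot z$, with $z$ standard normal and $|b_j|\le\tau$. Fix $v$ and $d$, and let
\[
Y_r(z)=\max_j(v_j+rd_j+b_j\cdot z),\qquad\Delta_r=Y_r-Y_0 .
\]
Suppose that the maximizer $J$ at $r=0$ is almost surely unique. We claim that
\begin{equation}\label{eq_gauss}
\Var(d_J)\le\sqrt e\,\tau\,\liminf_{r\to0}r^{-2}\,\E[\Delta_r+\Delta_{-r}].
\end{equation}

Let $Y^\flat(z)=\inf_u\{Y_0(u)+\tau|u-z|^2/2\}$. Since $Y_0$ is $\tau$-Lipschitz, $0\le Y_0-Y^\flat\le\tau/2$. The function
\[
|z|^2/2-Y^\flat(z)/\tau=\sup_u\{u\cdot z-|u|^2/2-Y_0(u)/\tau\}
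\]
is convex, and $Y_r(z)$ is jointly convex in $(r,z)$. Marginals of log-concave functions are log-concave \citep{prekopa}. Hence $I(r)=\E\,e^{(Y^\flat-Y_r)/\tau}$ is log-concave.

Let $\E'$ and $\Var'$ refer to the normal law reweighted by $\psi=e^{(Y^\flat-Y_0)/\tau}\in[e^{-1/2},1]$. The quotient $\Delta_r/r$ is bounded and tends to $d_J$ almost surely. Therefore
\[
\log\frac{I(r)}{I(0)}=\log\E'e^{-\Delta_r/\tau}=-\frac{\E'\Delta_r}{\tau}+\frac{r^2\Var'(d_J)}{2\tau^2}+o(r^2).
\]
By log-concavity, the values at $r$ and $-r$ have a nonpositive sum. Multiplying by $\tau\E\psi$ gives
\[
\E[\psi(\Delta_r+\Delta_{-r})]\ge\frac{r^2}\tau\min_c\E[\psi(d_J-c)^2]+o(r^2).
\]
Since $\Delta_r+\Delta_{-r}\ge0$, the bounds on $\psi$ give \eqref{eq_gauss}.

In case (a), $G$ is smooth and the limit in \eqref{eq_gauss} is $d^\top H(v)d$. This proves (a).

In case (b), the sum is absolutely continuous with full support. The Jacobian $H^\zeta$ for $\zeta$ is continuous and, by \eqref{eq_scale}, bounded. So the sum has the continuous Jacobian $H(v)=\E H^\zeta(v+\xi)$. Let $J$ be the choice under $\zeta+\xi$. Then
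\[
s\,d^\top Hd\le\E\Var(d_J|\xi)\le\Var(d_J),
\]
so $s$ is a lower scale. By independence and the inequality of \citet{efron},
\[
\Var(d_J)\le\E\Var(d_J|\xi)+\E\Var(d_J|\zeta).
\]
The first term is at most $\bar s\,d^\top Hd$. For almost every $\zeta$, ties have conditional probability zero, so \eqref{eq_gauss} applies at $v+\zeta$. By Fatou's lemma, the second term is at most $\sqrt e\,\tau\,d^\top Hd$. \qed

\section{Proof of Theorem \ref{thm_probit}}
Drop the index $t$ and write $\pi=\nabla\ell_{\bar s}$. The probabilities $\tilde p=(1-\omega)p+\omega\pi$ come from a mixture of normal and centered Gumbel shocks, which satisfies Assumption \ref{a1}. Its expected maximum is $\tilde G=(1-\omega)\bar G+\omega\ell_{\bar s}$. Let $\tilde\Gamma$ be its welfare gap. By Proposition \ref{prop_normal}(a), \eqref{eq_lse} and $\bar G(v)\ge\max_jv_j$,
\begin{equation}\label{eq_close}
0\le\ell_{\bar s}-\bar G\le\bar s\log N .
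\end{equation}

\paragraph{A lower scale.} Write $p_j(v)=e^{-r^2/2}$ with $r>0$. Let $J$ be the probit choice and $\Sigma$ the covariance matrix. Differentiating the normal density gives
\[
\partial p_j/\partial v_j=p_j\,\E[(\Sigma^{-1}\varepsilon)_j\mid J=j].
\]
The variable $(\Sigma^{-1}\varepsilon)_j$ is centered normal with variance at most $\sigma^{-2}$. By Jensen's inequality, its conditional mean is at most $u/(2\sigma^2)+r^2/(2u)$ for every $u>0$. Taking $u=r\sigma$ gives $\sigma\,\partial p_j/\partial v_j\le re^{-r^2/2}$.

The normal tail bound gives $p_j\le\exp(-(\max_iv_i-v_j)^2/(2\tau^2))$. Hence $\max_iv_i-v_j\le r\tau$, and $\pi_j\ge e^{-r}/N$. Put $r_0=2+\sqrt{2\log(N/\omega)}$. The function $re^{r-r^2/2}$ decreases for $r\ge2$, and it is at most $r_0\omega/N$ at $r_0$. Treating $r\le r_0$ and $r>r_0$ separately, we obtain
\[
\sigma\,\partial p_j/\partial v_j\le r_0\max\{p_j,\omega\pi_j\}.
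\]
Also $\partial\pi_j/\partial v_j\le\pi_j/\bar s$ and $\bar s\ge\sigma$. Thus $\sigma\,\partial\tilde p_j/\partial v_j\le(r_0+1)\tilde p_j$. By Lemma \ref{lem_scales}(a), $s$ is a lower scale of the mixture.

\paragraph{An approximate upper scale.} Let $g=\bar G(v+d)-\bar G(v)$, and define $u$ by $\ell_{\bar s}(v+d)-\ell_{\bar s}(v)=g+\bar su$. By \eqref{eq_close}, $|u|\le\log N$. Lemma \ref{lem_scales}(c) gives $\sum_jp_je^{d_j/\bar s}\le e^{g/\bar s}$. Therefore
\begin{align*}
\Lambda_{\bar s}(\tilde p(v),d)&\le g+\bar s\log(1-\omega+\omega e^u)\le g+\bar s\omega(e^u-1)\\
&=\tilde G(v+d)-\tilde G(v)+\bar s\omega(e^u-1-u)\\
&\le\tilde G(v+d)-\tilde G(v)+\bar s\omega N .
\end{align*}

\paragraph{The count.} Let $\theta=s/\bar s<1$. For the mixture, the argument in \eqref{eq_lower} now gives $K(W)\ge\theta(\tilde\Gamma(W)-\bar s\omega N)$. By Theorem \ref{thm_main}(a) and \eqref{eq_close}, $\tilde\Gamma(W^0)\le\bar s\log N$. For $k\ge\theta^{-1}\log(1/\omega)$, \eqref{eq_descent} then yields
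\[
\tilde\Gamma(W^k)\le(1-\theta)^k\bar s\log N+\bar s\omega N\le2\bar s\omega N .
\]
By \eqref{eq_close}, the probit equilibrium satisfies $\tilde\Gamma(W^*)\le\bar s\omega\log N$. Apply \eqref{eq_err} to the mixture at both $W^k$ and $W^*$, and use $\|p-\tilde p\|_1\le2\omega$. This gives
\[
\err(W^k)\le4\omega+(2+\sqrt2)\sqrt{\omega N/\theta}\le8\sqrt{\omega N/\theta}.
\]
Since $\tau\ge\sigma$, we have $R\ge\max\{N,1/\delta\}\ge2$. Hence $r_0+1\le3+\sqrt{10\log(10R)}\le10R$, and
\[
\frac{\omega N}\theta=2\sqrt e\,\omega R\delta(r_0+1)\le\frac{33\,\delta}{10^4R^2}\le\frac{\delta^2}{64}.
\]
So $\err(W^k)\le\delta$. Finally, $1/\theta=O((\tau/\sigma)\sqrt{\log R})$ and $\log(1/\omega)=O(\log R)$. \qed

\end{document}
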